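# Dimension Reduction for Fréchet Regression from Finitely Many Draws per Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A distribution-valued response is usually seen only through a finite number $m$ of draws. In this paper, we determine how much of a regression survives this second stage of sampling, for responses that are arbitrary distributions on $[0,1]^q$ under the $r$-Wasserstein metric. The empirical measure has worst-case error of order $m^{-1/\max(2r,q)}$ when $q\ne 2r$. We show that, for $q\neq r$, the draws nevertheless determine the *law* of the response to within $m^{-1/\max(r,q)}$, and that this order is exact. Hence, for univariate distributions and $r=2$, order $\varepsilon^{-2}$ draws are necessary and sufficient to identify every Fréchet central subspace whose directions have strength $\varepsilon$, whereas the plug-in argument asks for $\varepsilon^{-4}$.

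For $n$ subjects and $q\ne r$, we prove that the minimax rate for estimating the law of the response is
$$(\log n)^{-1/q}+(m\log n)^{-1/(2r)}+m^{-1/\max(r,q)}.$$
With Gaussian predictors, a Lipschitz conditional law and known structural dimension, the central subspace can be estimated above this strength, and a single direction cannot be estimated below it. For $q=r$ these results hold up to a logarithmic factor. The main tool is an ensemble built by adding signed noise to an exact Gaussian transformation of cell counts.

## 1 Introduction

In many regression problems the response of each subject is a probability distribution, such as the distribution of ages at death in a country. Fréchet regression (Petersen and Müller, 2019) treats such a response $Y$ as a point of a Wasserstein space. When the predictor $X\in\mathbb R^p$ has many components, one first looks for the smallest subspace $\mathcal S$ with $Y\perp\!\!\!\perp X\mid P_{\mathcal S}X$, where $P_{\mathcal S}$ is the orthogonal projection. This is the central subspace $\mathcal S_{Y|X}$ of sufficient dimension reduction (SDR; Li, 1991; Yin, Li and Cook, 2008).

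Ying and Yu (2022) extended inverse regression to metric space-valued responses. Zhang, Xue and Li (2021), building on Yin and Li (2011), gave a general method: apply a classical SDR estimator to $f(Y)$ for every $f$ in a rich family, called an ensemble, and combine the results.

This method needs the values $f(Y)$, but $Y$ is seldom observed. One has draws $W_1,\dots,W_m$ from $Y$. Zhang, Xue and Li (2021, Section 6.2) substitute the empirical measure $\hat Y$ and appeal to its rate of convergence. Zhang, Li and Xue (2022) carry that rate through the analysis of nonlinear SDR. On $[0,1]^q$, the worst-case rate is $m^{-1/\max(2r,q)}$ for $q\neq 2r$ (Fournier and Guillin, 2015). For univariate distributions under the quadratic Wasserstein metric it is only $m^{-1/4}$.

Regression, however, concerns the conditional law of $Y$, and learning that law does not require recovering any individual response. We therefore ask how many draws are needed by *any* method.

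The closest earlier results concern populations of finite-dimensional parameters. When $Y$ is a Bernoulli distribution, Tian, Kong and Valiant (2017) showed that the law of its parameter can be learned to accuracy $1/m$. Vinayak et al. (2019) obtained the optimal rate $m^{-1}+(m\log n)^{-1/2}$ for $m$ up to a small power of $n$. Li et al. (2015) treated mixtures on a finite alphabet by polynomial approximation, with a number of draws that grows with the dimension of the mixture. Vandermeulen and Scott (2019) settled exact identifiability for finite mixtures.

For general random distributions, Peng et al. (2026) use binomial mixtures to estimate a univariate barycenter from sparse samples. Catalano and Lavenant (2024) showed that the empirical law of fully observed random distributions can converge more slowly than any power of $n$. To our knowledge, the accuracy with which $m$ draws determine the law of an unrestricted random distribution was not known.

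Our results are of three kinds.

- **Identification.** For $q\ne r$, two laws of $Y$ that generate the same $m$ draws are within order $m^{-1/\max(r,q)}$ of each other, and this order is attained (Theorem 1). This gives the number of draws that identifies the central subspace, with no condition on the regression beyond the existence of central subspaces (Corollary 1).
- **An ensemble computable from draws.** Every Lipschitz function $f(Y)$ has a surrogate $\hat f(W_1,\dots,W_m)$ whose bias can be lowered to this order at an explicit price in variance (Theorem 2).
- **Estimation.** We find the signal strength at which the central subspace becomes estimable from $n$ subjects. Theorem 3 treats arbitrary Lipschitz regressions on Gaussian predictors. Theorem 4 treats a given Lipschitz ensemble under the linear conditional mean condition. The lower bounds use one-dimensional subspaces and, in Theorem 4, a worst-case ensemble. Theorem 5 gives the minimax rate for the law of $Y$. Logarithmic gaps remain at $q=r$, and in Theorem 4 also at $q=2r$.

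The basic idea is to turn sampling error into additive noise. A Poisson count with mean $\lambda$ can be randomized into a variable distributed *exactly* as $|\sqrt{2\lambda}+G|$, with $G$ standard normal. Gaussian noise can be made narrower by convolving it with a signed density. We do this in every cell of a dyadic hierarchy, and spend the effort on the scales that matter most for the Wasserstein distance.

Several ingredients are classical. They are deconvoluting kernels (Stefanski and Carroll, 1990; Dedecker and Michel, 2013) and dyadic transport bounds (Weed and Bach, 2019). The lower bounds use moment matching (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011) and limited independence from linear codes (Alon, Babai and Itai, 1986).

Section 2 characterizes what $m$ draws identify. Section 3 constructs the ensemble, Section 4 defines the estimators, and Section 5 gives their rates and the lower bounds. Section 6 is a discussion. All proofs are in the Supplementary Material that follows it.

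## 2 Characterization of the Central Subspace from Finitely Many Draws

Fix an integer $q\ge1$ and a real $r\ge 1$. Let $\Omega_Y$ be the set of Borel probability measures on $[0,1]^q$, with the $r$-Wasserstein metric $d$. It is compact and has diameter $\sqrt q$. Positive constants $c,C$ depend only on $(q,r)$ unless stated otherwise.

For a signed measure $\Gamma$, let $\|\Gamma\|_1$ be the total mass of $|\Gamma|$. If $\Gamma$ is a signed measure on $\Omega_Y$ with $\Gamma(\Omega_Y)=0$, let
$$\|\Gamma\|_*=\sup\Big\{\int f\,d\Gamma:\ f \text{ is 1-Lipschitz on }(\Omega_Y,d)\Big\}.$$
For laws $\Pi,\Pi'$ on $\Omega_Y$, the quantity $D(\Pi,\Pi')=\|\Pi-\Pi'\|_*$ is their 1-Wasserstein distance over $(\Omega_Y,d)$.

### 2.1 The resolution of $m$ draws

Given $(X,Y)$, let $W=(W_1,\dots,W_m)$ consist of independent draws from $Y$. If $Y\sim\Pi$, then $W$ has law $\Pi^{(m)}=\int y^{\otimes m}\,\Pi(dy)$.

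**Definition 1.** The *resolution* of $m$ draws is $\Delta_m=\sup\{D(\Pi,\Pi'):\Pi^{(m)}=\Pi'^{(m)}\}$.

No method can separate two such laws, however many subjects it sees. The plug-in argument gives $\Delta_m\le 2\sup_yE\,d(\hat Y,y)$. The next theorem shows that this bound has the wrong exponent whenever $q<2r$.

**Theorem 1.** *If $q\ne r$, then for all $m\geq1$,*
$$c\,m^{-1/\max(r,q)}\le\Delta_m\le C\,m^{-1/\max(r,q)}.$$
*If $q=r$, the same holds with an extra factor $\{\log(em)\}^{2/r}$ in the upper bound.*

For the quadratic Wasserstein metric, the orders are as follows.

| $q$ | Worst-case error of $\hat Y$ | Resolution $\Delta_m$ |
|---|---|---|
| 1 | $m^{-1/4}$ | $m^{-1/2}$ |
| 2 | $m^{-1/4}$ | $m^{-1/2}$, up to a logarithm |
| 3 | $m^{-1/4}$ | $m^{-1/3}$ |
| 4 | $m^{-1/4}$, up to a logarithm | $m^{-1/4}$ |
| $\ge5$ | $m^{-1/q}$ | $m^{-1/q}$ |

### 2.2 The subspace identified by the draws

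Assume that central subspaces exist. This holds, for example, when $X$ has a density that is positive on an open convex set and zero elsewhere (Yin, Li and Cook, 2008). Write $\mathcal S_m=\mathcal S_{W|X}$. Given $\hat Y$, the order of the draws is uniformly random and independent of $X$. Hence $\mathcal S_m$ also equals $\mathcal S_{\hat Y|X}$, the target of plug-in methods.

**Definition 2.** For a unit vector $v$, let $Q_v=I_p-vv^{\mathsf T}$. The *strength* of $v$ is
$$\sigma(v)=E\,D(P_{Y|X},P_{Y|Q_vX}).$$
Let $\sigma_{\min}$ be its infimum over unit vectors in $\mathcal S_{Y|X}$.

Thus $\sigma(v)$ measures how far the conditional law of $Y$ moves when the direction $v$ is discarded. It vanishes exactly when $v\perp\mathcal S_{Y|X}$.

**Corollary 1.**

1. *$\mathcal S_m\subseteq\mathcal S_{m+1}\subseteq\mathcal S_{Y|X}$ for all $m$.*
2. *$D(P_{Y|X},P_{Y|P_{\mathcal S_m}X})\le\Delta_m$ almost surely.*
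3. *If $\sigma_{\min}>\Delta_m$, then $\mathcal S_m=\mathcal S_{Y|X}$.*
4. *For each $m$ there is a regression with Gaussian $X$, $\dim\mathcal S_{Y|X}=1$ and $\sigma_{\min}\ge c\,m^{-1/\max(r,q)}$ in which $W$ is independent of $X$.*

So discrete observation never creates a false direction, although it can hide a true one. For $q\ne r$, order $\varepsilon^{-\max(r,q)}$ draws are necessary and sufficient to identify all central subspaces with $\sigma_{\min}\ge\varepsilon$.

## 3 Construction of the Ensemble

The construction has an integer tuning parameter $1\le L\le m$. Put
$$\rho(m,L)=(mL)^{-1/(2r)}+(L/m)^{1/(2r)}L^{-1/q}+m^{-1/q}.$$
The three terms dominate for $q<r$, $r<q<2r$ and $q>2r$, respectively. As $L$ goes from $1$ to $m$, the order of $\rho$ goes from $m^{-1/\max(2r,q)}$ to $m^{-1/\max(r,q)}$. Define
$$\bar\rho(m,L)=\rho(m,L)\times\begin{cases}\{\log(eL)\}^{2/r},&q=r,\\ \{\log(em/L)\}^{2/r},&q=2r,\\ 1,&\text{otherwise.}\end{cases}$$

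### 3.1 Sharpening a single count

Let $\zeta$ have density proportional to $\{\sin(t/6)/t\}^6$. It is symmetric and has finite variance. Its characteristic function $\psi$ is four times continuously differentiable and vanishes outside $[-1,1]$. For $\ell>1$, define the even signed density
$$h_\ell(t)=\frac1{2\pi}\int e^{-i\omega t}\,\psi(\omega/\sqrt\ell)\,e^{\omega^2/2}\,d\omega .$$
Let $h_1$ be the unit mass at zero.

**Lemma 1.**

1. *Let $V$ be Poisson with mean $\lambda$, and let $Z\ge0$ satisfy $Z^2\mid V\sim\chi^2_{1+2V}$. Then $Z$ has the law of $|\sqrt{2\lambda}+G|$, where $G\sim N(0,1)$.*
2. *For $\ell>1$, $\int h_\ell=1$, and the convolution of $h_\ell$ with $N(0,1)$ is the law of $\zeta/\sqrt\ell$. Moreover, $\int(1+t^2)|h_\ell(t)|\,dt\le e^{C_0\ell}$ for an absolute constant $C_0\ge1$.*

The noise variance of a count is thus reduced by a factor of order $\ell$, at the price of weights of size $e^{C_0\ell}$.

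### 3.2 Signed resampling of a distribution

Let $\mathcal D_j$ be the partition of $[0,1]^q$ into $k_j=2^{jq}$ dyadic cubes. Let $J$ be the least positive integer with $k_J\ge m$. For arrays indexed by the cubes of levels $1,\dots,J$, define the metric
$$\varrho(s,s')=\sum_{j=1}^J2^{-jr}\min\Big\{2,\sum_{I\in\mathcal D_j}|s_I-s'_I|\Big\}.$$
A measure $y$ gives the array $(y(I))_I$. Let $\Phi(s)$ be a Borel choice of a $\varrho$-nearest point to $s$ in the compact set of probability histograms on $\mathcal D_J$.

**Algorithm 1: Signed resampling.**

*Step 1.* With $c_0=1/(8C_0)$, set, for $j\le J$,
$$b_j=k_j^{1/2-r/q}\min\{1,(k_j/L)^{1/2}\},\qquad w_j=\frac{\sqrt{b_j}}{\sum_{i\le J}\sqrt{b_i}},$$
$$m_j=w_jm/4,\qquad \ell_j=\max\{1,\ c_0w_jL/k_j\}.$$

*Step 2.* Generate $M\sim\mathrm{Poisson}(m/4)$. If $M>m$, output the unit mass at $\hat Y$ and go to Step 5. Otherwise assign each of $W_1,\dots,W_M$ independently to level $j$ with probability $w_j$. For $I\in\mathcal D_j$, let $V_I$ count the draws of level $j$ that fall in $I$.

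*Step 3.* Generate independent $Z_I\ge0$ with $Z_I^2\sim\chi^2_{1+2V_I}$.

*Step 4.* Let $H$ be the signed product measure with one factor $h_{\ell_j}$ for each $I\in\mathcal D_j$, $j\le J$. Output the image of $H$ under
$$\xi\mapsto\Phi(s),\qquad s_I=(Z_I+\xi_I)^2/(2m_j).$$

*Step 5.* Let $\Lambda(W,\cdot)$ be the conditional expectation of the output given $W$.

The result is a signed measure on $\Omega_Y$. The next theorem says that its expectation is concentrated near the unobserved response. Write $E_y$ for expectation under $W\sim y^{\otimes m}$, and put $T(y,\cdot)=E_y\Lambda(W,\cdot)$.

**Theorem 2.** *For all $1\le L\le m$ and $y\in\Omega_Y$:*

1. *$\Lambda(W,\Omega_Y)=1$ and $\|\Lambda(W,\cdot)\|_1\le e^{L/8}$;*
2. *$\|T(y,\cdot)\|_1\le3$ and $\int d(y,z)\,|T|(y,dz)\le C\bar\rho(m,L)$;*
3. *$E_y\{\int d(y,z)\,|\Lambda|(W,dz)\}^2\le Ce^{L/2}\bar\rho(m,L)^2$.*

*In particular, for every 1-Lipschitz $f$, the surrogate $\hat f(W)=\int f(z)\,\Lambda(W,dz)$ satisfies*
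$$|E_y\hat f-f(y)|\le C\bar\rho,\qquad E_y\{\hat f-f(y)\}^2\le Ce^{L/2}\bar\rho^{\,2}.\tag{1}$$

The expectation $E_y\hat f$ is a polynomial of degree $m$ in $y$. With $L=m$, the first bound in (1) is therefore a Jackson-type approximation theorem on Wasserstein space. The following proposition is the matching obstruction. Here TV denotes total variation distance.

**Proposition 1.** *For all $1\le L\le m$ there are finitely supported laws $\Pi_0,\Pi_1$ on $\Omega_Y$ whose supports are at distance at least $c\rho(m,L)$, and for which $\mathrm{TV}(\Pi_0^{(m)},\Pi_1^{(m)})\le e^{-L}$. If $L=m$, then $\Pi_0^{(m)}=\Pi_1^{(m)}$.*

## 4 Fréchet Sufficient Dimension Reduction from Draws

We observe $n\ge2$ independent copies of $(X,W)$, and $E_n$ denotes their average. The dimension $d_0=\dim\mathcal S_{Y|X}$ is known, with $1\le d_0<p$. In both methods below, $\hat{\mathcal S}$ is spanned by the leading $d_0$ eigenvectors of a candidate matrix $\hat M$.

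### 4.1 A forward regression estimator

The first estimator is a smoothed outer product of gradients (OPG; Xia et al., 2002). It responds to every kind of dependence of $Y$ on $X$.

**Assumption 1.** $X\sim N(0,I_p)$; $D(P_{Y|X=x},P_{Y|X=x'})\le\|x-x'\|$ for all $x,x'$; and $\sigma_{\min}\ge\varepsilon$.

Let $\gamma=N(0,I_p)$. Let $O_tg(x)=E\,g(e^{-t}x+\sqrt{1-e^{-2t}}\,G)$, with $G\sim\gamma$, be the Ornstein–Uhlenbeck operator. Let $R_t(x,x')$ be its kernel with respect to $\gamma$.

**Algorithm 2: Resampled OPG.**

*Step 1.* Put $\tau=\varepsilon/32$ and $t=\tau^2/(2p)$. Choose a smallest $\tau$-net $y_1,\dots,y_N$ of $\Omega_Y$, with nearest-point partition $\Omega_1,\dots,\Omega_N$.

*Step 2.* For each subject compute $U_a=\Lambda(W,\Omega_a)$, $a\le N$.

*Step 3.* Compute $\hat A_a(x)=E_n\{\nabla_xR_t(x,X)\,U_a\}$ and $\hat M=\sum_a\int\hat A_a\hat A_a^{\mathsf T}\,d\gamma$.

### 4.2 A moment estimator

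The second estimator adapts the Fréchet ordinary least squares (OLS) method of Zhang, Xue and Li (2021). Let $\{f_\theta\}$ be a jointly measurable ensemble of 1-Lipschitz functions bounded by $\sqrt q$, and let $\nu$ be a fixed probability measure for $\theta$. After rescaling, the Gaussian and Laplacian kernel ensembles are of this form.

**Assumption 2.** $EX=0$, $\mathrm{var}(X)=I_p$, and $E(X\mid P_{\mathcal S_{Y|X}}X)=P_{\mathcal S_{Y|X}}X$. The $d_0$th largest eigenvalue of $\int E\{Xf_\theta(Y)\}E\{Xf_\theta(Y)\}^{\mathsf T}\nu(d\theta)$ is at least $\varepsilon^2$.

The eigenvalue condition concerns the fully observed response. The *resampled OLS* estimator uses
$$\hat M=\int E_n\{X\hat f_\theta(W)\}\,E_n\{X\hat f_\theta(W)\}^{\mathsf T}\,\nu(d\theta).$$

## 5 Convergence Rates and Their Optimality

The risk of an estimator is $E\|P_{\hat{\mathcal S}}-P_{\mathcal S_{Y|X}}\|$, in operator norm. Put $L_n=\min\{m,\lceil\log 4n\rceil\}$ and
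$$\varepsilon_{n,m}=(\log n)^{-1/q}+(m\log n)^{-1/(2r)}+m^{-1/\max(r,q)}.$$

**Theorem 3.** *Consider the regressions satisfying Assumption 1. Constants may also depend on $p$.*

1. *If $\varepsilon\ge C\bar\rho(m,L)$, the resampled OPG has risk at most $n^{-1/2}\exp(L/8+C\varepsilon^{-q})$.*
2. *If $q\ne r$ and $\varepsilon\ge C\varepsilon_{n,m}$, then with $L=L_n$ its risk is at most $Cn^{-1/4}$. If $q=r$, this holds for $\varepsilon\ge C\varepsilon_{n,m}\{\log(eL_n)\}^{2/r}$.*
3. *If $d_0=1$ and $\varepsilon\le c\,\varepsilon_{n,m}$, every estimator has maximal risk at least $1/4$.*

For fixed $\varepsilon$ and $q\neq r$, part 1 gives uniform root-$n$ estimation from a *fixed* number $m\ge C\varepsilon^{-\max(r,q)}$ of draws. By part 3, even consistency fails for $m\le c\,\varepsilon^{-\max(r,q)}$.

The term $(\log n)^{-1/q}$ reflects the size of $\Omega_Y$, and the proof shows that it is present even if $Y$ is observed. It disappears when the ensemble that carries the signal is given.

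**Theorem 4.** *Consider the regressions satisfying Assumption 2.*

1. *If $\varepsilon\ge C\bar\rho(m,L)$, the resampled OLS has risk at most*
$$C\sqrt{p/n}\;\{1+e^{L/4}\bar\rho(m,L)\}/\varepsilon .$$
*For $L=L_n$, this is at most $C\sqrt p\,\{(n\varepsilon^2)^{-1/2}+n^{-1/4}\}$.*
2. *Let $d_0=1$. For every $n,m$ there is an ensemble with one member such that, if $\varepsilon\le c\{n^{-1/2}+\rho(m,L_n)\}$, every estimator has maximal risk at least $1/4$.*

Finally, the same construction solves the problem without predictors.

**Theorem 5.** *Suppose $n$ independent observations from $\Pi^{(m)}$ are given, where $\Pi$ is an arbitrary law on $\Omega_Y$. If $q\ne r$, then for all $n\ge2$ and $m\ge1$,*
$$c\,\varepsilon_{n,m}\le\inf_{\hat\Pi}\sup_\Pi E\,D(\hat\Pi,\Pi)\le C\varepsilon_{n,m}.$$
*If $q=r$, the upper bound has the extra factor $\{\log(eL_n)\}^{2/r}$.*

**Remark 1.** For $q\ne r$, the rate for fully observed responses is attained exactly when $m$ is at least of order $(\log n)^{\max(1,\,2r/q-1)}$. For $q=1$ and $r=2$ this is $(\log n)^3$.

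## 6 Discussion

The accuracy of the empirical measure is not the limit for regression with distributional responses. When $q<2r$, a population of subjects reveals features of the conditional law at a scale polynomially finer than the worst-case error of an individual empirical measure. The gain has a price: its full size requires $\log n$ to be of order $m$ or larger. For smaller $n$ the gain is a power of $\log n$, and the lower bounds show that no method does better in the worst case.

We have not determined the logarithmic factors at $q=r$, or at $q=2r$ in Theorem 4. The Gaussian design in Theorem 3 serves to estimate gradients; Theorems 1 and 2 and parts 1–3 of Corollary 1 do not use it. Algorithm 2 establishes what is attainable and is not computationally efficient.

## Supplementary Material

### S.1 Preliminaries

We use the dyadic transport bound (Weed and Bach, 2019, Proposition 1). For all $y,y'\in\Omega_Y$ and every integer $J\ge1$,
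$$d(y,y')^r\le C\Big\{2^{-Jr}+\sum_{j=1}^J2^{-jr}\sum_{I\in\mathcal D_j}|y(I)-y'(I)|\Big\}.\tag{S1}$$

The next two lemmas are standard in form. For the exponent in the first, see Kloeckner (2012).

**Lemma S1.** *For every $\tau>0$, $\Omega_Y$ has a $\tau$-net with at most $\exp(C\tau^{-q})$ points.*

*Proof.* We may assume $\tau<\sqrt q$. For an integer $J\ge1$ and $j\le J$, cover the simplex on $\mathcal D_j$ by $(3/e_j)^{k_j}$ balls of $\ell^1$-radius $e_j=2^{-(J-j)(r+1)}$. By (S1), two measures that share a ball at every level are within $C2^{-J}$ of each other. The logarithm of the number of combinations of balls is at most $C\sum_{j\le J}2^{jq}(J-j+1)\le C2^{Jq}$. Take $2^{-J}$ to be a small multiple of $\tau$. ∎

**Lemma S2.** *Let $A,\hat A$ be linear maps from $\mathbb R^p$ to a Hilbert space. Suppose that $A=0$ on $\mathcal S^\perp$ and $\|Av\|\ge\lambda\|v\|$ on $\mathcal S$. Let $\hat{\mathcal S}$ be spanned by the leading $\dim\mathcal S$ eigenvectors of $\hat A^*\hat A$. Then $\|P_{\hat{\mathcal S}}-P_{\mathcal S}\|\le2\|\hat A-A\|/\lambda$.*

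*Proof.* Put $Q=I-P_{\hat{\mathcal S}}$. Since $A$ has rank $\dim\mathcal S$, Weyl's inequality gives $\|\hat AQ\|\le\|\hat A-A\|$. Hence $\lambda\|P_{\mathcal S}Q\|\le\|AQ\|\le2\|\hat A-A\|$. For subspaces of equal dimension, $\|P_{\mathcal S}Q\|=\|P_{\hat{\mathcal S}}-P_{\mathcal S}\|$. ∎

**Proof of Lemma 1.** Part 1 is the Poisson mixture representation of the noncentral $\chi^2_1$ law. Both $Z^2$ and $(\sqrt{2\lambda}+G)^2$ have Laplace transform $(1+2u)^{-1/2}\exp\{-2\lambda u/(1+2u)\}$.

For part 2, the Fourier transform of $h_\ell$ is $F(\omega)=\psi(\omega/\sqrt\ell)e^{\omega^2/2}$. This gives the total mass and the convolution identity. The function $F$ is supported on $[-\sqrt\ell,\sqrt\ell]$. It and its first three derivatives are bounded by $C\ell^{3/2}e^{\ell/2}$. The Cauchy–Schwarz inequality and Plancherel's identity give
$$\int(1+t^2)|h_\ell|\le C\|(1+|t|^3)h_\ell\|_{L^2}\le C(\|F\|_{L^2}+\|F'''\|_{L^2})\le e^{C_0\ell}.\qquad∎$$

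### S.2 Proof of Theorem 2

*Step 1: the weights.* A level with $\ell_j>1$ has $k_j\ell_j=c_0w_jL$. By Lemma 1, $H$ has total mass one and
$$\|H\|_1\le\exp\Big(C_0\sum_{j:\ell_j>1}k_j\ell_j\Big)\le e^{L/8}.$$
This proves part 1.

*Step 2: reduction to additive noise.* Extend $W$ to an infinite sequence of draws from $y$. Let $\Lambda^\infty$ be the output of Steps 2–4 of the algorithm when they are carried out for every value of $M$. It agrees with the actual output on $\{M\le m\}$.

In this version, the $V_I$ are independent Poisson variables with means $m_jy(I)$. By Lemma 1, the array $(Z_I)$ has the law of $(|\sqrt{2m_jy(I)}+G_I|)$, with independent standard normal $G_I$. Both $H$ and $|H|$ are invariant under a change of sign of any coordinate. So the absolute values can be dropped when a function of $s$ is integrated against either measure. We may therefore write
$$s_I=\Big(\sqrt{y(I)}+\frac{\eta_I}{\sqrt{2m_j}}\Big)^2,\qquad\eta_I=G_I+\xi_I.\tag{S2}$$

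*Step 3: a bound for arbitrary noise.* Let $\eta$ be any random array with $E\eta_I^2\le B^2/\ell_j$ for $I\in\mathcal D_j$, where $B\ge1$. Define $s$ by the first equation in (S2). We claim that
$$\{E\,d(y,\Phi(s))^2\}^{1/2}\le CB\bar\rho.\tag{S3}$$

Put $a_j^2=\sum_{I\in\mathcal D_j}\eta_I^2/(2m_j)$. By the Cauchy–Schwarz inequality, $\sum_{I\in\mathcal D_j}|s_I-y(I)|\le2a_j+a_j^2$. Also $\min\{2,2a+a^2\}\le3a$ for $a\ge0$.

The histogram of $y$ on $\mathcal D_J$ has the same array as $y$, so $\varrho(y,\Phi(s))\le2\varrho(y,s)$. The truncation in $\varrho$ is inactive between probability measures. Thus (S1) gives
$$d(y,\Phi(s))^r\le C\Big(m^{-r/q}+\sum_jk_j^{-r/q}a_j\Big).$$
Since $\ell_j\ge c_0w_j\max\{1,L/k_j\}$,
$$k_j^{-r/q}(Ea_j^2)^{1/2}\le Bk_j^{-r/q}\Big(\frac{k_j}{2m_j\ell_j}\Big)^{1/2}\le CBm^{-1/2}\,\frac{b_j}{w_j}.$$
Minkowski's inequality and the choice of $w_j$ now give
$$\{E\,d(y,\Phi(s))^{2r}\}^{1/2}\le CB\Big\{m^{-r/q}+m^{-1/2}\Big(\sum_j\sqrt{b_j}\Big)^2\Big\}.\tag{S4}$$

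We have $b_j=L^{-1/2}k_j^{1-r/q}$ for $k_j\le L$, and $b_j=k_j^{1/2-r/q}$ for $L<k_j\le2^qm$. If $q\notin\{r,2r\}$, each of these two ranges is a geometric sequence with ratio different from one. Therefore
$$m^{-1/2}\Big(\sum_j\sqrt{b_j}\Big)^2\le Cm^{-1/2}\big(L^{-1/2}+L^{1/2-r/q}+m^{1/2-r/q}\big)\le C\rho^r.$$
If $q=r$, the first range is constant and has at most $C\log(eL)$ terms. If $q=2r$, the second is constant and has at most $C\log(em/L)$ terms. In all cases the right side of (S4) is at most $CB\bar\rho^{\,r}$. Jensen's inequality gives (S3).

*Step 4: the expectation.* Put $T_0=E\Lambda^\infty$. Integrating over $G$ and $\xi$ convolves the two laws in (S2). By Lemma 1, $T_0$ is the *probability* law of $\Phi(s)$ when the $\eta_I$ are independent, distributed as $\zeta/\sqrt{\ell_j}$ if $\ell_j>1$ and as $N(0,1)$ otherwise. By (S3), $\int d(y,z)\,T_0(dz)\le C\bar\rho$.

Chernoff's bound gives $P(M>m)\le e^{-m/4}(e/4)^m\le e^{-m/2}$. Hence
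$$\|T(y,\cdot)-T_0\|_1\le(1+e^{L/8})e^{-m/2}\le2e^{-3m/8}.$$
Since $d\le\sqrt q$ and $\bar\rho\ge1/m$, part 2 follows.

*Step 5: the second moment.* Now let $\xi$ have the probability law $|H|/\|H\|_1$. If $\ell_j>1$, then $\ell_j\le c_0L/2$, because $k_j\ge2$. Since $\|h_{\ell_j}\|_1\ge1$,
$$E\eta_I^2\le1+e^{C_0\ell_j}\le2e^{2C_0\ell_j}/\ell_j\le2e^{L/8}/\ell_j.$$
The final bound also holds if $\ell_j=1$. By Jensen's inequality and (S3),
$$E_y\Big\{\int d(y,z)\,|\Lambda|(W,dz)\Big\}^2\le\|H\|_1^2\,Ce^{L/8}\bar\rho^{\,2}+qe^{-m/2}\le Ce^{L/2}\bar\rho^{\,2}.$$
This is part 3. The bounds (1) follow because $\Lambda$ and $T$ have total mass one. ∎

### S.3 Proof of Proposition 1

For an integer $k$, choose $2k$ points $z_{i,e}\in[0,1]^q$, indexed by $i\le k$ and $e=\pm1$, at mutual distances at least $ck^{-1/q}$. For $0<\delta\le1$ and $u\in[-1,1]^k$, let $y_u$ give mass $(1+\delta eu_i)/(2k)$ to $z_{i,e}$. Every coupling of $y_u$ and $y_{u'}$ moves mass at least $\mathrm{TV}(y_u,y_{u'})$, so
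$$d(y_u,y_{u'})\ge ck^{-1/q}\Big(\frac\delta{2k}\sum_i|u_i-u_i'|\Big)^{1/r}.\tag{S5}$$

Take $\delta^2=\exp(-4)L/m$. Suppose that two laws for $u$ have equal moments up to total degree $L$. Let $\Pi_0,\Pi_1$ be the induced laws of $y_u$. With respect to the uniform law on the sample $(z_{i_t,e_t})_{t\le m}$, the density of $\Pi_b^{(m)}$ is
$$\sum_{S\subseteq\{1,\dots,m\}}\delta^{|S|}\,E_b\Big(\prod_{t\in S}u_{i_t}\Big)\prod_{t\in S}e_t .$$
In the difference of the two densities, the terms with $|S|\le L$ cancel and the others are orthogonal. For $s>L$ we have $\binom ms\delta^{2s}\le\exp(-3s)$. Therefore
$$\mathrm{TV}(\Pi_0^{(m)},\Pi_1^{(m)})^2\le\sum_{L<s\le m}\binom ms\delta^{2s}\le\exp(-2L).$$
The sum is empty if $L=m$. It remains to give one pair of laws for each term of $\rho$, and to use the pair for the largest term.

*First term.* Let $k=1$ and $u=K/(L+1)$, where $K\sim\mathrm{Binomial}(L+1,1/2)$ is conditioned to be even or odd. The moments agree up to degree $L$, because a difference of order $L+1$ annihilates polynomials of degree $L$. By (S5), the supports are at distance at least $c(\delta/L)^{1/r}\ge c(mL)^{-1/(2r)}$.

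*Second term.* Let $k=100L$. Choose $k$ columns in $\mathbb F_2^{9L}$ one after another, each avoiding all sums of at most $L-1$ earlier columns. This is possible because $\sum_{i\le L}\binom ki\le2^{0.081k}<2^{9L}$.

Any $L$ of these columns are linearly independent. So a uniform element of the row space $\mathcal C\subseteq\mathbb F_2^k$, or of any coset of it, has $L$-wise independent uniform coordinates.

A Hamming ball of radius $k/4$ has at most $2^{0.82k}$ points, and $|\mathcal C|\le2^{0.09k}$. Hence some vector is at distance more than $k/4$ from $\mathcal C$, and by linearity so is its whole coset. Identify $\mathbb F_2$ with $\{\pm1\}$, and let $u$ be uniform on $\mathcal C$ or on this coset. The moments agree up to degree $L$. By (S5), the supports are at distance at least $cL^{-1/q}(L/m)^{1/(2r)}$.

*Third term.* Use the preceding pair with $m$ in place of $L$. Its separation is $cm^{-1/q}$, and its laws of $m$ draws coincide. ∎

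### S.4 Proofs of Theorem 1 and Corollary 1

If $\Pi^{(m)}=\Pi'^{(m)}$, then $\hat f(W)$ has the same mean under both laws. By (1) with $L=m$, $D(\Pi,\Pi')\le2C\bar\rho(m,m)$. This is the upper bound of Theorem 1. Proposition 1 with $L=m$ gives the lower bound.

For any subspace $\mathcal T$ we have $P_{W|P_{\mathcal T}X}=(P_{Y|P_{\mathcal T}X})^{(m)}$. A subspace sufficient for $Y$ is therefore sufficient for $W$. A subspace sufficient for $m+1$ draws is sufficient for the first $m$. This proves part 1 of the corollary.

If $\mathcal T\supseteq\mathcal S_m$, then $P_{Y|X}$ and $P_{Y|P_{\mathcal T}X}$ almost surely generate the same law of $m$ draws. They are thus within $\Delta_m$ of each other, which gives part 2. If $\mathcal S_m\ne\mathcal S_{Y|X}$, take a unit vector $v\in\mathcal S_{Y|X}$ orthogonal to $\mathcal S_m$, and put $\mathcal T=v^\perp$. Then $\sigma(v)\le\Delta_m$, which gives part 3.

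For part 4 and for later use, let $\Pi_0,\Pi_1$ have supports at distance $\delta_*>0$. Let $X\sim N(0,I_p)$ and $g(x)=q^{-1/2}\sin x$. Define *model $i$* by
$$P_{Y|X=x}=\frac{1+g(x_i)}2\,\Pi_1+\frac{1-g(x_i)}2\,\Pi_0 .\tag{S6}$$
This conditional law is 1-Lipschitz in $x$, and its central subspace is the $i$th coordinate axis. With $f=d(\cdot,\operatorname{supp}\Pi_0)$,
$$\sigma_{\min}=\tfrac12E|g(X_i)|\,D(\Pi_0,\Pi_1)\ge c\delta_*,\qquad E\{X_if(Y)\}=\tfrac12E\{X_ig(X_i)\}\int f\,d\Pi_1\ge c\delta_* .\tag{S7}$$
For the pair in Proposition 1 with $L=m$, the law of $W$ given $X$ does not depend on $X$. This proves part 4. ∎

### S.5 Upper bounds in Theorems 3–5

The middle term of $\rho(m,L)$ is at most $L^{-1/q}$. When $q=2r$, we also have $\bar\rho(m,L)\le CL^{-1/q}$. It follows that
$$c\,\varepsilon_{n,m}\le\rho(m,L_n)+(\log n)^{-1/q}\le C\varepsilon_{n,m},\qquad\bar\rho(m,L_n)\le C\varepsilon_{n,m}\quad\text{if }q\ne r.\tag{S8}$$

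Next take a $\tau$-net with nearest-point partition $(\Omega_a)$, and put $U_a=\Lambda(W,\Omega_a)$. For a 1-Lipschitz $f$ and $z\in\Omega_a$, we have $|f(y_a)-f(y)|\le\tau+d(y,z)$. Theorem 2 therefore gives, for every $y$,
$$\sum_aU_a=1,\qquad\sum_aU_a^2\le e^{L/4},\qquad\Big\|\sum_a(E_yU_a)\,\delta_{y_a}-\delta_y\Big\|_*\le C_1\bar\rho+3\tau,\tag{S9}$$
where $C_1$ depends only on $(q,r)$.

**Theorem 3, parts 1 and 2.** Write $\mathcal S=\mathcal S_{Y|X}$, $\Pi_x=P_{Y|X=x}$ and $g_a(x)=E(U_a\mid X=x)$. The function $g_a$ depends only on $P_{\mathcal S}x$, and so does $O_tg_a$. Hence
$$A_a(x):=E\hat A_a(x)=\nabla O_tg_a(x)\in\mathcal S .$$
Define $A:\mathbb R^p\to L^2(\gamma)^N$ by $Av=(v^{\mathsf T}A_a)_a$, and define $\hat A$ likewise. Then $A$ vanishes on $\mathcal S^\perp$, and $\hat M=\hat A^*\hat A$.

In the orthonormal Hermite basis, $R_t(x,x')=\sum_\alpha e^{-t|\alpha|}\mathsf h_\alpha(x)\mathsf h_\alpha(x')$ and $\int\|\nabla\mathsf h_\alpha\|^2d\gamma=|\alpha|$. Bounding the operator norm by the Hilbert–Schmidt norm and using (S9),
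$$E\|\hat A-A\|^2\le\frac{e^{L/4}}n\sum_\alpha|\alpha|e^{-2t|\alpha|}\le\frac{Ce^{L/4}}{n\,t^{p+1}}.\tag{S10}$$

We now bound $A$ from below on $\mathcal S$. Let $\Gamma_x=\sum_aO_tg_a(x)\,\delta_{y_a}$, a signed measure of total mass one. The Ornstein–Uhlenbeck step moves $X$ by at most $\sqrt{2pt}=\tau$ in mean. Assumption 1 and (S9) thus give
$$E\|\Gamma_X-\Pi_X\|_*\le C_1\bar\rho+4\tau.$$
By Jensen's inequality, the same bound holds for the conditional expectations of $\Gamma_X$ and $\Pi_X$ given $Q_vX$. So, for a unit vector $v\in\mathcal S$,
$$\varepsilon\le\sigma(v)\le2C_1\bar\rho+8\tau+\sqrt q\sum_aE\big|O_tg_a(X)-E\{O_tg_a(X)\mid Q_vX\}\big|.$$
The Gaussian Poincaré inequality along $v$ and the Cauchy–Schwarz inequality bound the last sum by $\sqrt N\|Av\|$. If $\varepsilon\ge8C_1\bar\rho$, we obtain $\|Av\|\ge\varepsilon/(2\sqrt{qN})$.

Combine this with (S10) and Lemmas S1 and S2. Since $\varepsilon\le\sqrt q$, constants and powers of $1/\varepsilon$ are absorbed in $\exp(C\varepsilon^{-q})$. This proves part 1.

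For part 2, (S8) verifies the hypothesis of part 1 with $L=L_n$. We have $e^{L_n/8}\le Cn^{1/8}$. Also $\exp(C\varepsilon^{-q})\le n^{1/8}$ once $\varepsilon$ exceeds a large multiple of $(\log n)^{-1/q}$. ∎

**Theorem 4, part 1.** Define three maps $\mathbb R^p\to L^2(\nu)$ by
$$A_0v=E\{v^{\mathsf T}Xf_\theta(Y)\},\qquad Av=E\{v^{\mathsf T}X\hat f_\theta(W)\},\qquad\hat Av=E_n\{v^{\mathsf T}X\hat f_\theta(W)\}.$$
The conditional mean $E(\hat f_\theta\mid X)$ depends only on $P_{\mathcal S}X$. So the linear conditional mean condition makes $A$ vanish on $\mathcal S^\perp$. The same argument applies to $A_0$, and hence $\|A_0v\|\ge\varepsilon\|v\|$ on $\mathcal S$.

By (1), $\|A-A_0\|\le C\bar\rho\le\varepsilon/2$. Applying (1) conditionally on $(X,Y)$ also gives
$$E\|\hat A-A\|^2\le Cp\,(1+e^{L/2}\bar\rho^{\,2})/n.$$
Lemma S2 gives the first bound. The second follows from $e^{L_n/4}\le Cn^{1/4}$ and $\bar\rho\le C\varepsilon$. ∎

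**Theorem 5, upper bound.** Take $L=L_n$ and $\tau=C(\log n)^{-1/q}$, with $C$ so large that $N\le n^{1/4}$. Let $\hat\Gamma=\sum_a(E_nU_a)\delta_{y_a}$. By (S9),
$$E\|\hat\Gamma-\Pi\|_*\le C_1\bar\rho+3\tau+e^{L/8}\sqrt{qN/n}\le C(\bar\rho+\tau+n^{-1/4}).$$
Let $\hat\Pi$ minimize $\|\hat\Pi-\hat\Gamma\|_*$ over probability laws on the net. Then $D(\hat\Pi,\Pi)\le2\|\hat\Gamma-\Pi\|_*+\tau$. The result follows from (S8). ∎

### S.6 Lower bounds in Theorems 3–5

We use Le Cam's bound. Suppose that two priors are carried by parameter sets at distance $\beta$, and that their mixture laws for the data are within total variation $1/4$. Then every estimator has maximal risk at least $3\beta/8$. The central subspaces of models 1 and 2 in (S6) are at distance $1$. We treat each term of the bounds separately, and the largest term gives the result.

*The term $\rho(m,L_n)$, in all three theorems.* Use the pair from Proposition 1 with $L=L_n$. It satisfies $n\,\mathrm{TV}(\Pi_0^{(m)},\Pi_1^{(m)})\le1/4$ and $D(\Pi_0,\Pi_1)\ge c\rho(m,L_n)$. This gives the term in Theorem 5.

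The laws of one observation $(X,W)$ in models 1 and 2 are within $\mathrm{TV}(\Pi_0^{(m)},\Pi_1^{(m)})$ of each other. By (S7), both models satisfy Assumption 1, and Assumption 2 with the ensemble $\{f\}$, whenever $\varepsilon\le c\rho(m,L_n)$. This gives the term in Theorems 3 and 4.

*The term $(\log n)^{-1/q}$, in Theorems 3 and 5.* For some $k\le C\log n$, a greedy choice gives $8n^2$ points of $\{\pm1\}^k$ at mutual Hamming distances at least $k/4$. By (S5) with $\delta=1$, the corresponding measures $y_u$ are at mutual distances at least $\delta_*=c(\log n)^{-1/q}$.

Arrange these measures in $4n^2$ pairs, and select one member of each pair by independent fair coins. Let $\Pi_1$ be uniform on the selected members and $\Pi_0$ uniform on the others. Their average $\bar\Pi$ does not depend on the coins.

Under $\Pi_1$, under $\bar\Pi$, and under either model (S6), the pair that contains $Y$ is uniform, and it is independent of $X$ where predictors are present. The $n$ responses fall in distinct pairs with probability at least $7/8$. On this event, after averaging over the coins, the members observed are independent fair choices, independent of the predictors.

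So the mixtures of models 1 and 2 are within total variation $1/8$, even if the responses are fully observed. Together with (S7), this gives the term in Theorem 3. Likewise, the mixture of $\Pi_1^{\otimes n}$ is within $1/8$ of $\bar\Pi^{\otimes n}$, while $D(\Pi_1,\bar\Pi)\ge\delta_*/2$. This gives the term in Theorem 5. By (S8), both theorems are proved.

*The term $n^{-1/2}$, in Theorem 4.* Let $\Pi_0,\Pi_1$ be unit masses at two points of $\Omega_Y$ at distance $1$, and replace $g$ in (S6) by $g/(8\sqrt n)$. By (S7), Assumption 2 holds for $\varepsilon\le cn^{-1/2}$. The $\chi^2$ divergence between the laws of one pair $(X,Y)$ in the two models is at most $1/(15n)$. By Pinsker's inequality, the laws of the samples are within total variation $30^{-1/2}<1/4$. ∎
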